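\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,framed}

\newcommand{\LTL}{\mathbf{LTL}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\set}[1]{\{#1\}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Valid}{\mathrm{Valid}}
\newcommand{\Dec}{\mathrm{Dec}}
\newcommand{\At}{\mathrm{At}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{open}{Open problem}

\title{The Complexity of Learning\\ Linear Temporal Formulas from Complete Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether learning a smallest formula of linear temporal logic (LTL) stays hard
when every word up to a given length comes with a label, a setting in which learning automata is easy.
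For the fragment with next and conjunction the problem becomes polynomial.
For the fragment with eventually and conjunction it is $\NP$-complete over three letters.
Our main result is that for the logic with next, eventually, globally, conjunction and disjunction
it is $\NP$-complete under randomised reductions over two letters.
\end{abstract}

\section{Introduction}

This paper is about the source of hardness in learning Linear Temporal Logic ($\LTL$).
A learner looking for a smallest formula consistent with some positive and negative words has two tasks:
it must decide what to do with the words that have no label, and it must compress the resulting language.
We remove the first task by considering \emph{complete samples}, which label all words of length at most $\ell$.
Polynomial time then means time $2^{O(\ell)}$.

For deterministic automata this changes everything.
Finding a smallest consistent automaton is $\NP$-hard~(\cite{Gold78}),
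even when only a small fraction of the labels is missing~(\cite{Angluin78}),
but it takes polynomial time for complete samples~(\cite{TB73}).

\vskip1em
For $\LTL$, Fijalkow and Lagarde~(\cite{FL21}) proved $\NP$-completeness for the fragments
$\LTL(\X,\wedge)$, $\LTL(\F,\wedge)$ and $\LTL(\F,\X,\wedge,\vee)$.
Mascle, Fijalkow and Lagarde~(\cite{MFL23}) then classified all fragments of $\LTL(\F,\G,\X,\wedge,\vee)$ over fixed alphabets,
and Bordais, Neider and Roy~(\cite{BNR25}) treated more operators when the propositions are part of the input.
These results concern arbitrary samples.
To our knowledge the complexity for complete samples has not been studied.

\vskip1em
The Boolean counterpart of our question is the minimisation of a function given by its truth table.
It is $\NP$-hard for disjunctive normal forms (a result of Masek, see~\cite{AHMPS08}).
For unrestricted formulas, Ilango~(\cite{Ilango21}) proved hardness under the Exponential Time Hypothesis,
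and Hirahara~(\cite{Hirahara22}) proved $\NP$-hardness under randomised reductions when the table is partial.
We borrow ideas from these works and point them out where they are used.
Their theorems do not apply to $\LTL$, where reaching a position has a cost
and a subformula under $\F$ or $\G$ is reused at every position for free.

\vskip1em
\textbf{Our contributions.}
We answer the question for the three fragments of~\cite{FL21} and for their full logic.
\begin{itemize}
\item Section~\ref{sec:X} shows that $\LTL(\X,\wedge)$ behaves like automata: complete samples make it easy.
\item Section~\ref{sec:F} shows that $\LTL(\F,\wedge)$ remains $\NP$-complete, over three letters.
\item Section~\ref{sec:full} shows that $\LTL(\F,\X,\wedge,\vee)$ and $\LTL(\F,\G,\X,\wedge,\vee)$ remain $\NP$-complete,
over two letters and under randomised reductions.
The proof rests on the growth rate of the number of inequivalent formulas, whose value we never need to know.
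\end{itemize}
Both reductions also rule out approximation schemes.
Section~\ref{sec:open} collects the questions that we leave open.

\section{Preliminaries}

We use the definitions of~\cite{FL21}.
Formulas are built from letters using $\wedge,\vee,\X,\F,\G$, without negation or until,
and are evaluated on non-empty finite words:
\begin{itemize}
\item $w \models c$ if $w$ starts with the letter $c$;
\item $w \models \X\phi$ if $|w| \ge 2$ and $w$ without its first letter satisfies $\phi$;
\item $w \models \F\phi$ if some non-empty suffix of $w$, possibly $w$, satisfies $\phi$;
\item $w \models \G\phi$ if all of them do.
\end{itemize}
The size $|\phi|$ counts the nodes of the syntax tree.
The language of $\phi$ is the set of all words satisfying it, and equivalent means having the same language.
A subword is a not necessarily contiguous subsequence.
A word is non-repeating if it has no two equal adjacent letters.
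Logarithms are in base $2$.

\paragraph*{Learning from complete samples.}
For a fixed alphabet $\Sigma$ and a set of operators $Op$, we study the following problem.
\begin{framed}
\begin{tabular}{ll}
\textbf{INPUT}: & a label, positive or negative, for every non-empty word\\
& of length at most $\ell$, and $k \in \mathbb{N}$,\\
\textbf{QUESTION}: & is there $\phi \in \LTL(Op)$ with $|\phi| \le k$ which is true on\\
& the positive words and false on the negative words?
\end{tabular}
\end{framed}
A formula agreeing with all labels is called separating.
The problem belongs to $\NP$ for every $Op \subseteq \set{\F,\G,\X,\wedge,\vee}$,
because this holds for arbitrary samples~(\cite{MFL23}).
Since the input lists $\Theta(|\Sigma|^\ell)$ labels, a polynomial time reduction can only use words of logarithmic length.

\section{$\LTL(\X,\wedge)$}\label{sec:X}

\begin{theorem}\label{thm:X}
If $|\Sigma| \ge 2$, learning $\LTL(\X,\wedge)$ from complete samples takes polynomial time.
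\end{theorem}

\begin{proof}
If no word is positive then $a \wedge b$ is separating, and we try all formulas of size at most $3$.
Otherwise a separating formula is satisfiable.
By~\cite[Lemma~1]{FL21} it is equivalent to a pattern of no larger size,
\[
\X^{i_1-1}(c_1 \wedge \X^{i_2-i_1}(c_2 \wedge \cdots \wedge \X^{i_p-i_{p-1}} c_p)),
\]
which requires the letters $c_1,\dots,c_p$ at positions $i_1 < \dots < i_p$.
As some word is positive, $i_p \le \ell$.
Then $i_1,\dots,i_p$ are exactly the positions where all positive words of length $\ell$ agree.
So there is one candidate pattern, which we compute and test.
\end{proof}

\section{$\LTL(\F,\wedge)$}\label{sec:F}

This fragment is degenerate over two letters~(\cite{FL21}), so in this section $\Sigma = \set{a,b,c}$.

\subsection*{Normalisation}

A \emph{trie} is a finite prefix-closed set $\cW$ of non-repeating words, containing the empty word.
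We write $\|\cW\|$ for its number of non-empty words.
If $\|\cW\| \ge 1$, the property ``all words of $\cW$ are subwords'' has a formula of size $3\|\cW\|-1$.
As in~\cite{FL21}, a word of $\cW$ ending with the letter $e$ is translated to $\F(e \wedge \cdots)$,
with one further conjunct for each of its one-letter extensions,
and we take the conjunction over the words of length one.
We need a converse, which adds a size bound to~\cite[Lemma~2]{FL21}.

\begin{lemma}\label{lem:trie}
For every satisfiable $\phi \in \LTL(\F,\wedge)$ there are a trie $\cW$ and a word $e$ of length at most one such that
$z \models \phi$ if and only if $z$ starts with $e$ and has all words of $\cW$ as subwords.
Moreover $|\phi| \ge 3\|\cW\| - 1 + 2|e|$.
\end{lemma}

\begin{proof}
We use induction on $\phi$, whose subformulas are all satisfiable.
\begin{itemize}
\item For a letter $e$, take the trie reduced to the empty word.
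\item For $\phi_1 \wedge \phi_2$, take $\cW_1 \cup \cW_2$ and the longer of $e_1,e_2$.
These two words are compatible by satisfiability, and the two size bounds add up to the required one.
\item For $\F\phi'$, let $\cW',e'$ correspond to $\phi'$.
If $e'$ is empty then $\F\phi'$ is equivalent to $\phi'$.
Otherwise $\F\phi'$ holds if and only if $e'$ occurs and $\phi'$ holds at its first occurrence.
We put $e'$ in front of each word of $\cW'$ not starting with $e'$, add the empty word, and let $e$ be empty.
Then $\|\cW\| \le \|\cW'\|+1$ and $|\F\phi'| \ge 3\|\cW'\|+2 \ge 3\|\cW\|-1$.\qedhere
\end{itemize}
\end{proof}

\subsection*{Hardness result}

\begin{theorem}\label{thm:F}
Learning $\LTL(\F,\wedge)$ from complete samples over three letters is $\NP$-complete.
For some $\epsilon > 0$ it is $\NP$-hard to approximate within a factor $1+\epsilon$.
\end{theorem}

We go through a covering problem.
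A \emph{subcube} of $\set{0,1}^m$ is obtained by fixing some coordinates.
A set $S \subseteq \set{0,1}^m$ is \emph{crossing} if whenever $xy, x'y' \in S$ with $|x| = |x'|$,
at least one of $xy'$ and $x'y$ is in $S$.
Under our encoding, one subword will be able to exclude any subcube, and it will only ever exclude a crossing set.

\begin{lemma}\label{lem:cover}
For some $\epsilon > 0$ it is $\NP$-hard, given an integer $\kappa$ and the characteristic vector of a set $Z \subseteq \set{0,1}^m$,
to distinguish the following cases:
\begin{itemize}
\item $Z$ is a union of at most $\kappa$ subcubes;
\item $Z$ is not a union of at most $(1+\epsilon)\kappa$ crossing sets.
\end{itemize}
We may assume that $0^m, 10^{m-1} \notin Z$ and that $\kappa$ exceeds any given constant.
\end{lemma}

\begin{proof}
By~\cite{PY91,ALMSS98} there are $\Delta$ and $\epsilon_0 \in (0,1)$ for which it is $\NP$-hard to tell whether
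a graph of degree at most $\Delta$ has a vertex cover of size at most $\kappa_0$, or none of size at most $(1+\epsilon_0)\kappa_0$.
We may assume that there are at most $\Delta\kappa_0$ edges.
Subdividing every edge twice increases the optimum by exactly the number of edges.
So after decreasing $\epsilon_0$ we may assume that the graph has no triangle.

Colour the graph properly with $\Delta+1$ colours, and give the vertices distinct non-zero binary names of equal logarithmic length.
We consider strings made of one slot per colour, each slot as long as a name. Let $g$ be their total length.
For an edge $e$, the string $p_e$ has the names of the two endpoints in the slots of their colours, and zeros elsewhere.
For a vertex $v$, the subcube $Q_v$ requires the name of $v$ in the slot of its colour.
Thus $p_e \in Q_v$ if and only if $v \in e$.
Let $h$ be least such that $2^{h-1} \ge 3 \cdot 4^g/\epsilon_0$, let $m = 2g+h$, and define
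\[
J = \Big(\bigcup_v Q_v Q_v\Big) \setminus \set{p_e p_e : e \text{ an edge}},
\]
\[
Z = J\set{0,1}^h \ \cup\ \set{p_e p_e y : e \text{ an edge},\ y \in \set{0,1}^h \text{ of even parity}}.
\]
Repeating an instance over the even strings to make the cost of $J$ negligible is a device from~\cite{AHMPS08,Feldman09}.
Set $\kappa = |J| + 2^{h-1}\kappa_0 \le (1+\epsilon_0/3)\,2^{h-1}\kappa_0$.
The side conditions hold, since the second block of $g$ bits is non-zero in every element of $Z$, and $\kappa \ge 2^{h-1}$.

If there is a vertex cover of size at most $\kappa_0$, then $Z$ is the union of the subcubes $x\set{0,1}^h$ for $x \in J$
and $Q_vQ_v\,y$ for $v$ in the cover and $y$ even.

Conversely let $S \subseteq Z$ be crossing.
It cannot contain $p_ep_ey$ and $p_ep_ey'$ with $y \ne y'$:
cutting just after their first difference produces two strings with odd last part, both outside $Z$.
Suppose that $S$ contains $p_ep_ey$ and $p_fp_fy'$.
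Cutting after $2g$ bits and using the previous remark gives $y = y'$.
Cutting after $g$ bits shows that $p_ep_f$ or $p_fp_e$ lies in some $Q_vQ_v$, so $e$ and $f$ meet.
Pairwise meeting edges of a triangle-free graph have a common vertex.
Hence, if $Z$ is a union of crossing sets, each of the $2^{h-1}$ even strings $y$ has its own family of sets, which yields a vertex cover.
In the negative case there are therefore more than $(1+\epsilon_0)2^{h-1}\kappa_0 \ge (1+\epsilon_0/3)\kappa$ sets.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:F}]
Take $Z,\kappa,\epsilon$ from Lemma~\ref{lem:cover}, and let $R = Km$ for a large constant $K$.
Let $\beta$ be the morphism given by $\beta(0) = abc\,abac$ and $\beta(1) = bac\,abac$.
We encode $x \in \set{0,1}^m$ by
\[
\langle x\rangle = \beta(x)\,(abc)^{2R}, \qquad \text{of length } \ell = 7m+6R.
\]
The words $\langle x\rangle$ with $x \notin Z$ are positive, and all other words of length at most $\ell$ are negative.
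The sample has size $2^{O(m)}$.

\vskip1em
\emph{Upper bound.}
We first claim that the encodings are exactly the words of length at most $\ell$ having both
\[
u_a = (ac\,abac)^m(abc)^{2R} \quad\text{and}\quad u_b = (bc\,abac)^m(abc)^{2R}
\]
as subwords.
Encodings clearly have both.
A word having both contains at least $3m+2R$ letters $a$, at least $2m+2R$ letters $b$, and at least $2m+2R$ letters $c$.
These numbers sum to $\ell$, so both embeddings use every $c$.
The successive gaps before the $c$'s must therefore contain $a$ and $b$, then $aba$, and so on $m$ times, and finally $ab$, $2R$ times.
There is no room for another letter, so the word is an encoding.

For a subcube $Q$, let $\pi_i$ be $bac$ if $Q$ fixes coordinate $i$ to $0$, $abc$ if it fixes it to $1$, and $abac$ otherwise.
We claim that
\[
w_Q = \pi_1 \cdots \pi_m\,(bac)^{R+1}
\]
is a subword of $\langle x\rangle$ if and only if $x \notin Q$.
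Note that $(abc)^{2R}$ has $(bac)^R$ as a subword, but not $(bac)^{R+1}$.
If $x \in Q$, the leftmost embedding of $\pi_i$ in $\beta(x_i)$ ends at the last letter, for every $i$.
So $(bac)^{R+1}$ remains to be embedded after $\beta(x)$, which is impossible.
If $x \notin Q$, some $\pi_i$ consists of the first three letters of $\beta(x_i)$.
The other $\pi_j$'s and one copy of $bac$ then fit, in order, into the $m$ factors $abac$, and only $(bac)^R$ remains.

The words $u_a,u_b,w_Q$ are non-repeating.
So if $Z$ is a union of at most $\kappa$ subcubes, the trie generated by $u_a$, $u_b$ and the corresponding words $w_Q$
gives a separating formula of size at most
\[
k = 3\big(\kappa(3R+7m) + 2\ell\big).
\]

\emph{Lower bound.}
Assume the second case of Lemma~\ref{lem:cover}, and apply Lemma~\ref{lem:trie} to a separating formula $\phi$.
There are positive words starting with $a$ and with $b$, so $e$ is empty.
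Thus $Z$ is the union, over $w \in \cW$, of the sets
\[
S_w = \set{x : w \text{ is not a subword of } \langle x\rangle}.
\]
For a binary string $x$ of any length, let $g_w(x)$ be the length of the longest prefix of $w$ which is a subword of $\beta(x)$.
We make three observations.
\begin{enumerate}
\item $S_w$ is crossing. Indeed, if $x'y' \in S_w$, $|x| = |x'|$ and $g_w(x) \le g_w(x')$, then $xy' \in S_w$.
\item If $S_w \ne \emptyset$ then $|w| > 3R$.
Indeed, every encoding ends with $c(abc)^{2R}$.
There the leftmost embedding of a non-repeating word starts within the first three positions and advances by at most two per letter.
\item If $w$ and $w'$ have the same first $7m$ letters then $S_w$ and $S_{w'}$ are comparable for inclusion.
Indeed, $g_w = g_{w'}$ on $\set{0,1}^m$, and each of the two sets consists of the points where this function is below some threshold.
\end{enumerate}
Among the words with $S_w \neq \emptyset$, keep for each prefix of length $7m$ one word with the largest $S_w$.
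The sets kept still cover $Z$, so there are more than $(1+\epsilon)\kappa$ of them.
The prefixes of lengths $7m+1,\dots,3R$ of the words kept are all distinct, hence
\[
|\phi| \ge 3(1+\epsilon)\kappa(3R-7m) - 1.
\]
This exceeds $(1+\epsilon/2)k$ when $K$ and $\kappa$ are large enough.
\end{proof}

\section{$\LTL(\F,\X,\wedge,\vee)$ and the full logic}\label{sec:full}

In this section $\Sigma = \set{a,b}$, identified with $\set{0,1}$ when convenient, and we fix $Op$ with
$\set{\X,\wedge,\vee} \subseteq Op \subseteq \set{\F,\G,\X,\wedge,\vee}$.
All formulas are in $\LTL(Op)$.

\begin{theorem}\label{thm:main}
There is $\epsilon > 0$ such that every problem in $\NP$ has a randomised polynomial time reduction,
producing a complete sample over $\set{a,b}$ and an integer $k$, with the following guarantees.
\begin{itemize}
\item On a positive instance, there is always a separating formula of size at most $k$.
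\item On a negative instance, with probability $1-o(1)$ there is none of size at most $(1+\epsilon)k$.
\end{itemize}
Hence learning $\LTL(Op)$ from complete samples has no polynomial time $(1+\epsilon)$-approximation algorithm unless $\NP = \mathsf{RP}$.
\end{theorem}

We start from a partial function $f$ which has a small formula only if a hitting set instance has a small solution.
Labelling all words outside its domain as negative would lose this information,
because checking the domain costs more than computing $f$.
So we build a language in which the domain is checked once, while $f$ has to be computed many times.
The copies of $f$ are kept apart by large random tables, too expensive to be duplicated.
Using expensive gadgets to control the structure of a formula is an idea found in~\cite{BU11,Ilango21}.
Here it requires tables which $\LTL$ stores with almost no waste, and we obtain them by counting formulas.

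\subsection*{Counting formulas}

Formulas are counted syntactically in~\cite{FL21}. We count them up to equivalence.
Let $N(k)$ be the number of languages of formulas of size at most $k$.

\begin{lemma}\label{lem:rate}
There is $\rho \in [1/8,3]$ such that $\log N(k)/k$ tends to $\rho$, and $\log N(k) \le \rho(k+7)$ for all $k \ge 1$.
\end{lemma}

\begin{proof}
The formula
\begin{equation}\label{eq:branch}
(a \wedge \X\phi) \vee (b \wedge \X\psi)
\end{equation}
has size $|\phi|+|\psi|+7$, and its language determines those of $\phi$ and $\psi$.
So $k \mapsto \log N(k-7)$, extended by $0$ for $k \le 7$, is superadditive, and Fekete's lemma applies.
The bounds on $\rho$ follow from $N(1) = 2$ and from $N(k) \le 8^k$, which is seen by writing formulas in prefix notation.
\end{proof}

Iterating~\eqref{eq:branch} also shows that for $S \subseteq \Sigma^j$,
the property of having a prefix in $S$ has a formula of size at most $5 \cdot 2^j - 7$.

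\subsection*{A hard partial function}

We need a partitioned version of the hitting set problem. Its hardness follows from the standard method of~\cite{LY94}.

\begin{lemma}\label{lem:hitting}
For every $C$ there is $d \ge 2$ making the following problem $\NP$-hard.
The input is a set $V$ of $n$ elements partitioned into $d$ classes,
a family $E$ of non-empty subsets of $V$, each meeting every class at most once,
and an integer $\kappa$ with $\kappa \le n \le d\kappa$.
The task is to tell whether there is a hitting set of size at most $\kappa$, or none of size at most $C\kappa$.
\end{lemma}

\begin{proof}
We use the label cover theorem~(\cite{ALMSS98,Raz98,Feige98}).
For every $\eta > 0$ there is $A$ such that, given a bipartite graph regular on each side
and a map $\pi_{uv} : [1,A] \to [1,A]$ for each edge,
it is $\NP$-hard to tell whether some labelling $\lambda$ satisfies $\pi_{uv}(\lambda(u)) = \lambda(v)$ on all edges,
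or every labelling does so on at most a fraction $\eta$ of them.
Replacing each vertex by as many copies as there are vertices on the other side preserves the optimum.
So we assume that each side has $\kappa/2$ vertices.

Let $V$ consist of the pairs (vertex, label), with one class for each side and label, so $d = 2A$.
For each edge $uv$ and each $Y \subseteq [1,A]$, put in $E$ the set
$\set{(u,i) : \pi_{uv}(i) \in Y} \cup \set{(v,i) : i \notin Y}$.
A labelling satisfying all edges is a hitting set of size $\kappa$.

A hitting set of size at most $C\kappa$ gives a list of labels to each vertex.
By regularity, for at least half of the edges both lists have size at most $8C$.
Taking for $Y$ the list of $v$ shows that the lists of $u$ and $v$ contain a matching pair.
Labels drawn at random from the lists thus satisfy an expected fraction at least $1/(128C^2)$ of the edges.
We choose $\eta$ smaller than this.
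\end{proof}

Fix $C = 10^4$ and a large instance of this problem.
By repeating sets we make $|E|$ a power of two.
Let $T$ be the least power of two above $(n+|E|)^2$, and let $L = \kappa T$.
Asymptotic notation refers to $L \to \infty$. Note that $n = o(L)$.

A \emph{key} $r$ consists of a function $r_v : \set{0,1}^{\log T} \to \set{0,1}$ for each $v \in V$.
A \emph{challenge} is a word
\[
x = e\ q_1c_1 \cdots q_dc_d
\]
made of the binary index of a set $e \in E$, strings $q_j$ of length $\log T$, and bits $c_j$.
Its length is $m = O(\log L)$.
For $v$ in the $j$-th class, let $\mathrm{val}_v(x) = r_v(q_j) \oplus c_j$.
The challenge is \emph{valid} if $\mathrm{val}_v(x)$ is the same for all $v \in e$, and then $f_r(x)$ denotes this value.
Both values of $f_r$ occur.
In words, one bit is encrypted under the keys of all elements of $e$.
This is a simple case of the construction of Hirahara~(\cite{Hirahara22}).

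\begin{lemma}\label{lem:key}
\hfill
\begin{enumerate}
\item For every key $r$, some formula $\Valid$ of size at most $23nT$ holds exactly on the words starting with a valid challenge $x$.
For every hitting set $S$, some formula $\Dec_S$ of size at most $11|S|T$ has truth value $f_r(x)$ on these words.
\item Suppose that no hitting set has size at most $C\kappa$, and let $g : \set{0,1}^m \to \set{0,1}$.
For a uniformly random $r$, the probability that $g$ agrees with $f_r$ on all valid challenges is at most $2^{n-CL}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For fixed $v$, the properties $v \in e$ and $v \notin e$ have formulas of size at most $5|E|$,
and $\mathrm{val}_v = \beta$ has one of size at most $10T+m$. We take
\begin{align*}
\Valid &= \X^{m-1}(a \vee b) \wedge \bigvee_{\beta \in \set{0,1}} \bigwedge_{v \in V} \big([v \notin e] \vee [\mathrm{val}_v = \beta]\big),\\
\Dec_S &= \bigvee_{v \in S} \big([v \in e] \wedge [\mathrm{val}_v = 1]\big).
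\end{align*}

For the second item, suppose that $g$ agrees with both $f_r$ and $f_{r'}$.
Then $\set{v : r_v = r'_v}$ is a hitting set.
Indeed, suppose that it misses $e$.
For each $v \in e$, lying in class $j$, choose $q_j$ with $r_v(q_j) \ne r'_v(q_j)$ and let $c_j = r_v(q_j)$.
We get a challenge $x$ valid for both keys with $f_r(x) = 0$ and $f_{r'}(x) = 1$, a contradiction.
So once one such key is fixed, every other one coincides with it on one of at most $2^n$ sets, each of size at least $C\kappa$.
\end{proof}

\subsection*{The reduction}

\paragraph*{Tables.}
Let $t = 3d \ge 6$.
By Lemma~\ref{lem:rate} there are $k_0$ and a set $\cF$ of pairwise inequivalent formulas of size at most $k_0$,
with $|\cF|$ a power of two, such that
\begin{equation}\label{eq:code}
\rho\,(k_0+2t+5) \le \Big(1 + \frac{1}{128t}\Big)\log|\cF|.
\end{equation}
Let $\cT$ be a finite set of non-empty words, called \emph{tails}, such that any two formulas of $\cF$ differ on some tail.
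The finite objects $k_0,\cF,\cT$ do not depend on the instance and are built into the reduction.

Choose $B = 2^\mu$ such that $W = B\log|\cF|$ satisfies
\[
64tL \le W < 128tL.
\]
An \emph{array} is a map $H : [1,t] \times \Sigma^\mu \to \cF$, which we view as $t$ tables of $W$ bits each.
There are $2^{tW}$ arrays.
A \emph{cell} is a triple $\alpha = (i,y,\tau) \in [1,t] \times \Sigma^\mu \times \cT$, whose components are its table, address and tail.
Its value $H(\alpha) \in \set{0,1}$ is the truth value of $H(i,y)$ on $\tau$.
An array is determined by the values of its cells.

For addresses $y_1,\dots,y_t$, let $\bar y$ be the word of length $t\mu$ having the $j$-th letter of $y_i$ at position $(j-1)t+i$.
There is a formula $\theta_i$ of size at most $B(k_0+2t+5)$ whose truth value on $\bar y\,\tau$ is $H(i,y_i,\tau)$.
It consists of $\X^{i-1}$ followed by a binary tree of depth $\mu$ of branchings~\eqref{eq:branch}, with the formulas $H(i,y)$ at the leaves.
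In the branchings $\X$ is replaced by $\X^t$, except at the last level where it is replaced by $\X^{t-i+1}$.

\paragraph*{Queries.}
Let $M = 2(m+2t) + t\mu + \max_{\tau \in \cT}|\tau|$ and $\ell = 2M+1 = O(\log L)$.
A \emph{query} is a word
\[
x\ \sigma\ u\ b^Ma\ \bar y\ \tau,
\]
where $x$ is a valid challenge, $\sigma \in \Sigma^{2t}$, $\tau \in \cT$, and the padding $u$ is any word of length at most $m+2t$.
If $Op$ contains neither $\F$ nor $\G$, we require $u$ to be empty.
A query has length at most $\ell$ and contains the factor $b^Ma$ exactly once.
Define
\[
\At(\theta) =
\begin{cases}
\F\big(\bigwedge_{j<M}\X^j b \wedge \X^M a \wedge \X^{M+1}\theta\big) & \text{if } \F \in Op,\\
\G\big(\G b \vee \bigvee_{j<M}\X^j a \vee \X^M b \vee \X^{M+1}\theta\big) & \text{if } \G \in Op,\ \F \notin Op,\\
\X^{m+2t+M+1}\theta & \text{otherwise.}
\end{cases}
\]
In each case a query satisfies $\At(\theta)$ if and only if $\bar y\,\tau \models \theta$, and $|\At(\theta)| = |\theta| + o(L)$.

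\paragraph*{The sample.}
For a key $r$, an array $H$ and a hitting set $S$, let
\[
\Phi_S = \Valid \wedge \bigvee_{i \in [1,t]} \Big(\At(\theta_i) \wedge \big(\X^{m+2i-2}b \vee (\X^{m+2i-1}b \wedge \Dec_S)\big)\Big).
\]
By Lemma~\ref{lem:key} the language of $\Phi_S$ does not depend on $S$.
The reduction draws $r$ and $H$ uniformly at random, labels all words of length at most $\ell$ according to $\Phi_V$, and outputs
\[
k = tB(k_0+2t+5) + 20tL.
\]
This takes polynomial time.
If $|S| \le \kappa$ then $|\Phi_S| \le k$, because $|\Valid| \le 23dL \le 8tL$,
the copies of $\Dec_S$ have total size at most $11tL$, and apart from the $\theta_i$ there are only $o(L)$ other nodes.
This proves the first item of Theorem~\ref{thm:main}.

The $i$-th pair of letters of $\sigma$ switches table $i$ off ($aa$), on ($ba$), or on provided that $f_r(x) = 1$ ($ab$).
Call two cells $\alpha = (i,y,\tau)$ and $\alpha' = (i',y',\tau)$ \emph{linked} if they have the same tail and $i \ne i'$.
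An \emph{$(\alpha,\alpha')$-query} has tail $\tau$, switch $ab$ and address $y$ for table $i$,
switch $ba$ and address $y'$ for table $i'$, and switch $aa$ and address $a^\mu$ for the other tables.
Its challenge and padding are free, and its label is
\begin{equation}\label{eq:label}
H(\alpha') \vee \big(H(\alpha) \wedge f_r(x)\big).
\end{equation}
In particular, for a fixed key the sample determines the array.

\subsection*{The structure of small formulas}

Let $s = k + tL = \Theta(L)$. By~\eqref{eq:code}, the choice of $W$, and $\rho \le 3$, we have
\begin{equation}\label{eq:slack}
\rho s \le tW + 64tL \le (t+1)W.
\end{equation}
So a formula of size $s$ has little room for anything besides the array.
Call $(r,H)$ \emph{cheap} if its sample has a separating formula of size at most $s$.
For each cheap pair we fix a separating formula $\phi$ of minimal size, and decompose it as follows.

\paragraph*{Trunk and twigs.}
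Let $\lambda = 3W/\rho$.
A node of $\phi$ is \emph{heavy} if its subformula has size at least $\lambda$ and none of its proper ancestors is labelled $\F$ or $\G$.
The \emph{trunk} is the set of proper ancestors of heavy nodes. Its labels are among $\X,\wedge,\vee$.
The \emph{twigs} are the maximal subformulas outside the trunk, and a twig is called heavy if its root is.
There are at most $s/\lambda = O(1)$ heavy twigs, and the other twigs have size less than $\lambda$.

The \emph{shape} of $\phi$ is its labelled trunk together with the place and the size of each twig.
Given a shape, a \emph{filling} of a set of twigs assigns to each of them the language of a formula of at most its size.
The shape and the filling of all twigs determine the language of $\phi$.

\begin{lemma}\label{lem:shapes}
Only $2^{o(L)}$ shapes arise from cheap pairs.
In each of them, a set of twigs of total size $z$ has at most $2^{\rho z + o(L)}$ fillings.
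\end{lemma}

\begin{proof}
Consider the path from the root to a heavy twig.
It has fewer than $\ell$ nodes $\X$ above the twig.
Otherwise the twig would never be evaluated on the sample and could be replaced by a letter, contradicting minimality.

Along a stretch of the path without $\X$, the subformulas branching off are pairwise distinct.
Indeed, suppose that $\theta$ branches off twice, first at a disjunction.
What lies below matters only when $\theta$ is false.
So the lower node can be replaced by $\psi$ if it is $\theta \vee \psi$, and by $\theta$ if it is $\theta \wedge \psi$,
which again contradicts minimality.
The case of a conjunction is symmetric.

Let $j = \lfloor (\log L)/6 \rfloor$.
At most $\ell \cdot 8^j$ subformulas of size at most $j$ branch off the path, and at most $s/j$ larger ones.
Since there are $O(1)$ heavy twigs, the numbers of trunk nodes and of twigs are $O(L/\log L)$.
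There are thus $2^{o(L)}$ trunks, and $2^{O(L \log\log L/\log L)}$ sequences of twig sizes with sum at most $s$.
The bound on fillings follows by applying Lemma~\ref{lem:rate} to each twig.
\end{proof}

\paragraph*{Parts.}
Suppose that there are $h \ge 1$ heavy twigs.
The trunk nodes with exactly one heavy child form at most $2h$ maximal paths,
and every twig which is not heavy hangs from one of these paths.
Going down each path, we close a \emph{segment} as soon as the non-heavy twigs met since the previous segment have total size at least $2\lambda$.
These are the twigs of the segment. Their total size is less than $3\lambda$,
and less than $2\lambda$ is left over at the end of each path.

A \emph{part} is a segment or a heavy twig.
The \emph{core} of a heavy twig is the twig itself.
The core of a segment consists of its twigs hanging from disjunctions or of those hanging from conjunctions,
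whichever have the larger total size, with ties going to disjunctions.
Parts and cores depend only on the shape. Distinct parts share no twig, and each core has total size at least $\lambda$.
Hence there are $O(1)$ parts.

Let $g$ be the number of nodes $\X$ above a part.
A heavy twig $\psi$ has one \emph{reading}, the formula $\X^g\psi$.
A segment with its twigs forms a context $K[\cdot]$, whose hole is the heavy child of its last node.
It has two readings, $\X^gK[a \wedge b]$ and $\X^gK[a \vee b]$.
A part \emph{reveals} $r$ if it has a reading $\chi$, and there is a word $w$ of length at most $\ell$, such that
\[
xw \models \chi \iff f_r(x) = 1 \qquad \text{for all challenges $x$ valid for $r$.}
\]
This depends only on $r$, the shape, and the filling of the twigs of the part.

\vskip1em
We will show that every part usually reveals the key.
The reason is that a core is much larger than one table, so that by changing the core alone we can change two linked cells.
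The next lemma provides the changes that we need.

\begin{lemma}\label{lem:triple}
Let a set of arrays be partitioned into at most $2^{(t-2)W+o(L)}$ classes.
For all but $o(2^{tW})$ arrays $H$ of the set, there are arrays $H^0,H^1$ in the class of $H$ and linked cells $\alpha,\alpha'$ such that
\[
H(\alpha) = 1, \quad H(\alpha') = 0, \qquad H^0(\alpha) = H^0(\alpha') = 0, \qquad H^1(\alpha') = 1.
\]
\end{lemma}

\begin{proof}
Let $H$ be an exception and $\mathcal{A}$ its class. For each tail $\tau$ there are two cases.
\begin{itemize}
\item Some cell $\alpha'$ with tail $\tau$ has value $0$ in $H$ and $1$ in a member of $\mathcal{A}$.
We record one such cell and let $j(\tau)$ be its table.
As $H$ is an exception, every cell $\alpha$ linked to $\alpha'$ satisfies
$H(\alpha) = \min\set{H'(\alpha) : H' \in \mathcal{A},\ H'(\alpha') = 0}$.
\item There is no such cell. We record this fact and let $j(\tau) = 1$.
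Every cell $\alpha$ with tail $\tau$ satisfies $H(\alpha) = \max\set{H'(\alpha) : H' \in \mathcal{A}}$.
\end{itemize}
For a map $j : \cT \to [1,t]$, let $\pi_j(H)$ list the values of the cells $(i,y,\tau)$ with $i \ne j(\tau)$.
We have shown that the class and the record of an exception determine $j$ and $\pi_j(H)$.
There are at most $(tB+1)^{|\cT|} = 2^{o(L)}$ records.
So for each $j$, the exceptions associated with $j$ have $\pi_j(H)$ in a set $P_j$ of size at most $2^{(t-2)W+o(L)}$.

Now fix $j$ and let $H$ be uniform among all arrays.
Then $\pi_j(H)$ consists of $B$ independent copies, one per address, of a random variable that does not depend on $L$.
Its entropy is the sum over $i \in [1,t]$ of the entropy of the truth values of a uniform member of $\cF$ on $\cT \setminus j^{-1}(i)$.
Shearer's inequality~(\cite{CGFS86}) says that if some sets cover each coordinate of a random vector $t-1$ times,
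then the entropies of the projections on these sets sum to at least $t-1$ times the entropy of the vector.
So our entropy is at least $(t-1)\log|\cF|$.
By the law of large numbers, with probability $1-o(1)$ the value taken by $\pi_j(H)$ has probability at most $2^{-(t-3/2)W}$.
Therefore $\pi_j(H) \in P_j$ with probability at most $o(1) + 2^{-W/2+o(L)} = o(1)$.
We conclude by summing over the constantly many maps $j$.
\end{proof}

\begin{lemma}\label{lem:reveal}
Fix a key $r$.
For all but $o(2^{tW})$ of the arrays $H$ such that $(r,H)$ is cheap, uniformly in $r$,
every part of the associated formula reveals $r$, and no heavy twig has root $\F$ or $\G$.
\end{lemma}

\begin{proof}
Number the parts of each shape. As there are $O(1)$ parts, it is enough to treat one index $p$.
Consider the arrays $H$ such that $(r,H)$ is cheap and the associated formula has a $p$-th part.
Put two of them in the same class if their formulas have the same shape and the same filling outside the core of that part.
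By Lemma~\ref{lem:shapes} and~\eqref{eq:slack}, the number of classes is at most
\[
2^{\rho(s-\lambda)+o(L)} \le 2^{(t-2)W+o(L)}.
\]
Take $H,H^0,H^1,\alpha,\alpha'$ as in Lemma~\ref{lem:triple}, with associated formulas $\phi,\phi^0,\phi^1$.
Let $\psi,\psi^0,\psi^1$ be their subformulas at the top node of the part, which lies below $g$ nodes $\X$.

Let $w$ be any $(\alpha,\alpha')$-query and $x$ its challenge.
By~\eqref{eq:label}, the formulas $\phi^0,\phi^1,\phi$ have truth values $0,1,f_r(x)$ on $w$.
Since $\X$ distributes over $\wedge$ and $\vee$, we may push the nodes $\X$ of the trunk down to the twigs.
This shows that the three values are obtained by applying one and the same monotone Boolean function
to the truth values of $\X^g\psi^0,\X^g\psi^1,\X^g\psi$ on $w$.
This function is not constant, so it is the identity:
\begin{equation}\label{eq:three}
w \not\models \X^g\psi^0, \qquad w \models \X^g\psi^1, \qquad w \models \X^g\psi \iff f_r(x) = 1.
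\end{equation}
If the part is a heavy twig, the queries with empty padding show that it reveals $r$.

Suppose that the part is a segment.
With the nodes $\X$ pushed down, it is evaluated on $w$ as a decision list.
The first twig which is true under a disjunction or false under a conjunction gives the result,
and if there is none then the hole does.
The hole and the twigs outside the core have the same values in the three formulas.
\begin{itemize}
\item Assume that the core hangs from disjunctions.
If some twig under a conjunction is false on $w$, the hole is irrelevant.
Otherwise the hole is false, because $w \not\models \X^g\psi^0$.
Either way, the reading $\X^gK[a \wedge b]$ agrees with $\X^g\psi$ on $w$.
\item Assume that the core hangs from conjunctions.
If some twig under a disjunction is true on $w$, the hole is irrelevant.
Otherwise the hole is true, because $w \models \X^g\psi^1$.
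Either way, the reading $\X^gK[a \vee b]$ agrees with $\X^g\psi$ on $w$.
\end{itemize}
The reading does not depend on $w$, so by~\eqref{eq:three} the segment reveals $r$.

Finally suppose that the part is a heavy twig with root $\F$ or $\G$, so that padding is allowed.
Take valid challenges $x_0,x_1$ with $f_r(x_0) = 0$ and $f_r(x_1) = 1$.
Let $w_0,w_1$ be the corresponding $(\alpha,\alpha')$-queries with empty padding, and $\sigma$ their switch word.
Then $x_0\sigma w_1$ and $x_1\sigma w_0$ are also $(\alpha,\alpha')$-queries, so~\eqref{eq:three} applies to all four words.
If $\psi = \F\theta$, then $w_1 \models \X^g\psi$ implies $x_0\sigma w_1 \models \X^g\psi$, a contradiction.
If $\psi = \G\theta$, then $w_1 \models \X^g\psi$ gives $|w_0| = |w_1| > g$.
So $x_1\sigma w_0 \models \X^g\psi$ implies $w_0 \models \X^g\psi$, again a contradiction.
\end{proof}

\subsection*{Hardness result}

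It remains to see that a small formula cannot afford so many parts revealing the key.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that no hitting set has size at most $C\kappa$.
As $k = O(L)$, we have $s \ge (1+\epsilon)k$ for a constant $\epsilon > 0$.
So it suffices to show that $(r,H)$ is cheap with probability $o(1)$.

Fix a shape, one of its parts, and a filling of the twigs of that part.
There are at most two readings and fewer than $2^{\ell+1}$ words of length at most $\ell$.
By Lemma~\ref{lem:key}, the part reveals a random key with probability at most $2^{\ell+2+n-CL} = 2^{-CL+o(L)}$.
We apply Markov's inequality and a union bound over the $2^{o(L)}$ shapes and their parts.
With probability $1-o(1)$ the key $r$ has the following property:
\begin{quote}
for every shape and every part of it, at most a fraction $2^{-CL/2}$ of the fillings of that part reveal $r$.
\end{quote}
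Fix such a key.
We count the arrays $H$ such that $(r,H)$ is cheap and the conclusion of Lemma~\ref{lem:reveal} holds.
Since the sample determines $H$, each of them is determined by the shape and the filling of its formula.
Let $z$ be the total size of the twigs.

By Lemma~\ref{lem:shapes}, the shapes with $z \le tW/(2\rho) = t\lambda/6$ account for at most $2^{tW/2+o(L)}$ arrays.

Suppose now that $z > t\lambda/6 \ge \lambda$. The formula then has $h \ge 1$ heavy twigs, and we let $h'$ be its number of segments.
A heavy twig has no heavy child and its root is neither $\F$ nor $\G$, so its size is at most $2\lambda+1 \le 3\lambda$.
Adding up heavy twigs, segments and leftovers gives
\[
z \le 3\lambda h + 3\lambda h' + 2\lambda \cdot 2h \le 7\lambda(h+h').
\]
So there are at least $t/42$ parts. They have disjoint sets of twigs and each of them reveals $r$.
By Lemma~\ref{lem:shapes}, inequality~\eqref{eq:slack} and $C = 10^4$, the number of such arrays is at most
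\[
2^{\rho s+o(L)} \cdot \big(2^{-CL/2}\big)^{t/42} \le 2^{tW+64tL-119tL+o(L)} = o(2^{tW}).
\]
Including the exceptions of Lemma~\ref{lem:reveal}, only $o(2^{tW})$ of the $2^{tW}$ arrays form a cheap pair with $r$.
\end{proof}

\section{Consequences and open problems}\label{sec:open}

A complete sample answers every membership query of length at most $\ell$.
Theorems~\ref{thm:F} and~\ref{thm:main} therefore also apply to an active learner
which asks such queries, runs in time $2^{O(\ell)}$, and must return a smallest formula correct up to length $\ell$.
Among the three fragments of~\cite{FL21}, only $\LTL(\X,\wedge)$ owes its hardness to missing labels.

\vskip1em
The reduction of Section~\ref{sec:F} is deterministic, while the lower bound of Section~\ref{sec:full} is a counting argument.
\begin{open}
Does Theorem~\ref{thm:main} hold with a deterministic reduction?
\end{open}

The padding in Lemma~\ref{lem:reveal} works because $\F\theta$ stays true, and $\G\theta$ stays false, when a prefix is added to a word.
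The until operator has neither property.
\begin{open}
Is learning from complete samples over $\set{a,b}$ still $\NP$-hard under randomised reductions when until is allowed?
\end{open}

\end{document}
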